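# The Number of Length Assignments Needed for Loopfree Multicommodity Flows

Claude

*Autonomous unpublished manuscript*

## Abstract

Gallager proved that the loopfree aggregate flows of a network are exactly its shortest route flows, and that the link lengths can be drawn from a finite set fixed by the topology. We determine how large this set must be. For strongly connected networks with $n\ge16$ nodes, $L\ge 2n$ links and $K$ destinations, the worst case size is $\binom{L+Kn}{L}^{\Theta(1)}$. We find its logarithm asymptotically when $L/(Kn)\to\infty$, and to within a factor $2+o(1)$ when $Kn/L\to\infty$.

We also bound the size for each connected two-way network in which $L\ge3n$ and every node is a destination. Its logarithm always lies between constant multiples of $L$ and of $L\ln(2n^2/L)$. Both orders occur. The larger one holds with probability tending to one for random networks with line probability at least $3(\ln n)/n$.

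## Introduction

Routing without loops can always be achieved by giving the links suitable lengths and sending traffic along shortest paths [1]. The lengths must change with the desired flow, and it is natural to ask how many different settings a network needs. The logarithm of this number is the number of bits needed to announce a setting.

Consider a network with $n$ nodes and $L$ directed links $(i,k)$, without self-loops or parallel links. It is assumed connected, meaning that each node can reach every other. Let $J$ be a set of $K$ destinations. The model of [1] has $K=n$, and smaller $K$ amounts to setting some inputs to zero. For $j\in J$ and $i\ne j$, let $r_i(j)\ge0$ be the input at $i$ for $j$, and let $f_{ik}(j)\ge0$ be the traffic for $j$ on link $(i,k)$. The flow $f$ is feasible for $r$ if

$$r_i(j)+\sum_{\ell\ne j} f_{\ell i}(j)=\sum_k f_{ik}(j)\quad;\quad j\in J,\ i\neq j. \tag{1}$$

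Its aggregate flow $F$ has components $F_{ik}=\sum_j f_{ik}(j)$. We call $F$ *loopfree* if no different feasible aggregate flow for $r$ is at most $F$ on every link.

For a vector $d$ of positive link lengths, let $D_i(j)$ be the distance from $i$ to $j$. The *route set* of $d$ is

$$\mathscr R(d)=\{(i,k,j):\ (i,k)\text{ a link},\ j\in J,\ D_i(j)=d_{ik}+D_k(j)\}. \tag{2}$$

If $f$ vanishes outside $\mathscr R(d)$, then $f$ and its aggregate are *shortest route flows* for $d$. Theorem 3 of [1] states that $F$ is loopfree iff it is a shortest route flow for some positive $d$.

> **Definition:** A set of positive length vectors is *sufficient* if, for every input, every loopfree aggregate flow is a shortest route flow for a member of the set. The least size of a sufficient set is denoted by $N$.

Theorem 5 of [1] shows that $N$ is finite. We determine the worst case value of $\ln N$, up to an absolute constant factor, for all $n\geq16$, $L\ge2n$ and $K$.

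The closest earlier counts concern dense networks. Graham, Yao and Yao [2] showed that a complete network has $2^{O(n^2)}$ patterns of shortest paths, and that the metric cone has $2^{O(n^2)}$ faces. Avis [3] found $2^{\Omega(n^2)}$ extreme rays of that cone. Cizma and Linial [4] improved the upper bound on faces, and showed that almost every undirected graph has $2^{\Theta(n^2)}$ systems of unique shortest paths. Our result has this same order when $K=n$ and $L$ is of order $n^2$. What it adds is the tight dependence on the density and on the number of destinations, and a lower bound for individual topologies. Counting path systems does not by itself bound $N$ from below, since one length vector with ties can serve many of them.

A separate line of work studies the magnitude of the lengths [5], [6]. In particular, Lin [6] shows that a single integer length can require $\Theta(Kn)$ bits when $K\ge3$.

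## Route Sets and Loopfreedom

We begin with an example. Let a node $u$ have links to both ends of a two-way path whose nodes are destinations. By adjusting the lengths of these two links, we can make $u$ serve any initial part of the path from the left and the rest from the right. Suppose two such routings have dividing points well apart. Then for some neighbors $v,v'$ on the path, one routing reaches $v'$ through $v$ and the other reaches $v$ through $v'$. No positive lengths make both routes shortest. Thus two links can force a number of assignments proportional to the length of the path. We shall see that many nodes can use the same path in this way independently.

Multiplying (1) by $D_i(j)$ and summing gives, for any feasible $f$,

$$d\cdot F-\sum_{i,j}r_i(j)D_i(j)=\sum_{i,k,j}f_{ik}(j)\,[\,d_{ik}+D_k(j)-D_i(j)\,]. \tag{3}$$

The bracketed terms are nonnegative, and the left side involves $f$ only through $F$. This proves the following form of complementary slackness, which remains valid with parallel links.

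**Lemma 1:** Let $f$ and $f'$ be feasible for the same input and have the same aggregate. If one is a shortest route flow for $d$, so is the other.

Call a route set *maximal* if no other route set contains it.

**Lemma 2:** $N$ equals the number of maximal route sets. That many assignments are needed even for one fixed input with all components positive.

**Proof:** By Theorem 3 of [1], one vector for each maximal route set is sufficient. Conversely, let $r$ be positive and $\mathscr R(d)$ maximal. Divide each $r_i(j)$ equally among the shortest paths from $i$ to $j$. The resulting $f$ is positive on all of $\mathscr R(d)$, and its aggregate is loopfree. If this aggregate is a shortest route flow for $d'$, then Lemma 1 gives $\mathscr R(d)\subseteq\mathscr R(d')$. Maximality gives equality. ∎

The maximal route sets are therefore the minimal class of sets $\mathscr R(d)$ mentioned after Theorem 7 of [1]. Our task is to count them. Put

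$$\mu=L-n,\qquad t=\frac{Kn}{\mu},\qquad K^*=\max(K-1,1).$$

All constants implied by $O$, $\Omega$ and $\Theta$ are absolute.

**Theorem 1:** Let $n\ge16$, $2n\le L\le n(n-1)$ and $1\le K\le n$. Let $N_{\max}$ be the largest $N$ among connected networks with these parameters. Then

$$\ln N_{\max}=\Theta\!\left(\ln\binom{L+Kn}{L}\right). \tag{4}$$

Moreover, uniformly in the parameters,

$$\ln N_{\max}=(1+o(1))\,K^*n\ln(1/t)\quad;\quad t\to0, \tag{5}$$

$$(1-o(1))\,\mu\ln t\le\ln N_{\max}\le(2+o(1))\,\mu\ln t\quad;\quad t\to\infty. \tag{6}$$

If $K=n$, the constant 2 in (6) can be replaced by $3/2$.

For $K=n$, (4) reads $\ln N_{\max}=\Theta(L\ln(2n^2/L))$. The proof comes at the end of the paper, after the upper bounds and the constructions.

## A Counting Approach to Route Sets

We describe a route set by choosing a basis of its tight constraints and recording only a sum of integer vectors. For the metric cone, this is the method of [2] and [4, Section 5.1]. Applied directly to link flows, it gives an upper bound $n^{O(L)}$. To do better we must control both the number of components of the sum and their size.

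The number of vectors of $a$ nonnegative integers with sum at most $b$ is $\binom{a+b}{a}$, which is symmetric in $a$ and $b$. It satisfies

$$a\ln(1+b/a)\le\ln\binom{a+b}{a}\le\Phi(a,b),\qquad \Phi(a,b)=a\,[1+\ln(1+b/a)]. \tag{7}$$

Since $\Phi$ increases in both arguments, we may substitute real upper bounds for them.

The next lemma is a variant of the description of bases in Theorem 4 of [1].

**Lemma 3:** For each positive $d$ there is a set $Q\subseteq\mathscr R(d)$ with the following properties.

1. For each $j\in J$ and $i\ne j$, it contains $1+\alpha_{ij}$ triples $(i,\cdot,j)$, where $\alpha_{ij}\ge0$ and $\sum\alpha_{ij}\le L$.
2. If $Q\subseteq\mathscr R(d')$, then $\mathscr R(d)\subseteq\mathscr R(d')$.

**Proof:** Begin with one triple $(i,k,j)\in\mathscr R(d)$ for each pair $i,j$. Following these triples gives a shortest path from each $i$ to each $j\in J$. Write $P_{ij}$ for this path and for its incidence vector, with $P_{jj}=0$. To each $(i,k,j)\in\mathscr R(d)$ associate the vector

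$$g_{ikj}=\mathbf 1_{ik}+P_{kj}-P_{ij}\in\mathbb R^L,$$

where $\mathbf 1_{ik}$ is a unit vector. Complete $Q$ with at most $L$ triples whose vectors form a basis for the span of all these vectors.

If $Q\subseteq\mathscr R(d')$, the paths $P_{ij}$ are shortest for $d'$. Hence $d'\cdot g_{ikj}=d'_{ik}+D'_k(j)-D'_i(j)$. This vanishes on the basis, and so for every triple of $\mathscr R(d)$. ∎

**Theorem 2:** Suppose $n\le\mu\le Kn$, and let $h=\min(t,\,n/\sqrt\mu)$. The number $S$ of all route sets, maximal or not, satisfies

$$\ln S\le\mu\ln(th)+O(\mu\ln\ln(t+3)). \tag{8}$$

**Proof:** We have $L\le2\mu$ and $1\le h\le t\le n$. Let $q=\lceil\ln(t+3)\rceil\ge2$. Given $d$, take $Q$ from Lemma 3. For each pair $i,j$, list its triples in $Q$, and repeat one of them until the list has

$$r_i(j)=q\,(1+\lfloor\alpha_{ij}/q\rfloor) \tag{9}$$

entries. For each entry $(i,k,j)$, send one unit over link $(i,k)$ and then along $P_{kj}$. There are at most $qKn+L\le2qt\mu$ units.

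We now shorten these routes by random sampling, as in Ullman and Yannakakis [7]. Mark a uniformly random set $U$ of $\nu$ nodes. A *shortcut* is an additional link whose length is the distance between its ends. Adding shortcuts changes no distance.

- If $h=t$, take $\nu=\lfloor\mu/(qK)\rfloor$, and add a shortcut from each marked node to each destination other than itself. In $P_{kj}$, replace the part after the first marked node by a shortcut.
- Otherwise take $\nu=\lfloor\sqrt{\mu/q}\rfloor$, and add a shortcut for each ordered pair of distinct marked nodes. In $P_{kj}$, replace the part between the first and last marked nodes by a shortcut.

A path with no part to replace is left alone. The initial link $(i,k)$ of each unit is always retained. In both cases $\nu\le n$, there are at most $\mu/q$ shortcuts, and $n/(\nu+1)\le qh$.

In any fixed ordering of the nodes, the initial run of unmarked nodes has mean size $(n-\nu)/(\nu+1)\le qh$. Applying this from both ends of $P_{kj}$, we see that each unit uses on average at most $2+2qh\le4qh$ links. Fix $U$ so that the total is at most its mean. We obtain an integer shortest route flow $f$ for $r$ in the enlarged network. It is positive on $Q$, and the components of its aggregate $F$ sum to at most $8q^2th\mu$.

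We claim that $(U,r,F)$ determines $\mathscr R(d)$. Suppose that $d'$ produces the same data. The two enlarged networks then have the same links. By Lemma 1, $f$ is a shortest route flow for $d'$, extended by its own shortcut lengths. Thus $Q\subseteq\mathscr R(d')$, and Lemma 3 gives $\mathscr R(d)\subseteq\mathscr R(d')$. The reverse inclusion follows by symmetry.

It remains to count the data. There are at most $2^n\le2^\mu$ sets $U$. The integers $\lfloor\alpha_{ij}/q\rfloor$ sum to at most $2\mu/q$. By (9), the logarithm of the number of inputs $r$ is therefore at most $\Phi(2\mu/q,\,t\mu)=O(\mu)$.

Given $r$, the net aggregate flow out of each node is fixed. Hence $F$ is determined by its values off a fixed spanning tree, of which there are at most $a=\mu+1+\mu/q$. The logarithm of the number of choices for $F$ is at most

$$\Phi(a,8q^2th\mu)\le a\ln(th)+O(\mu\ln q).$$

Finally, $(a-\mu)\ln(th)\le2(1+\mu/q)\ln t=O(\mu)$. ∎

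**Discussion:** For $K=n$ and $L\geq 2n$, all shortest routes, including all ties, are thus described by $O(\ln(2n^2/L))$ bits per link. Symmetric lengths are a special case. So this improves the bound $2^{O(n^2)}$ of [4] on the systems of unique shortest paths in a fixed graph whenever $2n\le L=o(n^2)$.

The description can be decoded in polynomial time. On the enlarged network, consider the linear system

$$x\ge1,\quad y_j(j)=0,\quad y_i(j)\le x_{ik}+y_k(j),\quad x\cdot F=\sum r_i(j)y_i(j).$$

Identity (3) holds with $x,y$ in place of $d,D$, so every solution is tight on $Q$. Then $y$ gives the distances for $x$ in the original network, and Lemma 3 shows that the solution is tight on $\mathscr R(d)$. A multiple of the extended $(d,D)$ is a solution. Hence $\mathscr R(d)$ consists of the original triples that are tight in every solution, and linear programming finds these.

When $L$ is much larger than $Kn$, one number per link is too costly. We use distances as coordinates instead, as Lin [6] does to bound the magnitude of lengths. Maximality will let us save one further coordinate per node.

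For a link $e=(i,k)$, put

$$M_e=\max_{j\in J}\,[D_i(j)-D_k(j)],$$

and let $A_e$ be the set of maximizing $j$. Call $e$ *flat* if $A_e=J$. Let $H$ be the set of flat links with $M_e>0$.

**Lemma 4:** If $\mathscr R(d)$ is maximal, it consists of the triples $(i,k,j)$ such that $j\in A_e$ and $e=(i,k)$ is either not flat or in $H$.

**Proof:** Set $\lambda_e=d_e$ for flat links outside $H$, and $\lambda_e=M_e$ for all other links. Then $M_e\le\lambda_e\le d_e$, and $\lambda_e>0$ on every flat link.

Every directed cycle has positive $\lambda$-length. Indeed, summing $\lambda_e\ge D_i(j)-D_k(j)$ around the cycle shows that its length is nonnegative. Length zero would force equality for every link of the cycle and every $j$. All these links would then be flat, and so of positive length, a contradiction.

Choose $\varepsilon>0$ so that all cycles remain positive for the lengths $\lambda_e-\varepsilon$. Let $\pi_i$ be the distance from $i$ to a fixed node for those lengths. Then

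$$d^*_{ik}=\lambda_{ik}+\pi_k-\pi_i\ge\varepsilon,$$

and $d^*$ has the same shortest paths as $\lambda$. Since $M_e\le\lambda_e\le d_e$, the $\lambda$-distances to the destinations are still $D$. Therefore $\mathscr R(d^*)$ is the set of triples with $D_i(j)-D_k(j)=\lambda_{ik}$, which is the set in the statement. It contains $\mathscr R(d)$, and maximality gives equality. ∎

**Theorem 3:** Let $\kappa=K^*n$ and $\sigma=L/\kappa$. For every connected network,

$$\ln N\le\kappa\ln(1+\sigma)+O(\kappa\ln\ln(\sigma+3)). \tag{10}$$

**Proof:** Adding a destination cannot decrease $N$, so we may assume $J=\{1,\dots,K\}$ with $K\ge2$. By Lemmas 2 and 4, it suffices to count the possibilities for the sets $A_e$ together with $H$.

For $e=(i,k)$, let $v_e(j)$ be the $n$ by $K$ array with $1$ in position $(i,j)$, with $-1$ in position $(k,j)$, and with zeros elsewhere. Thus $D\cdot v_e(j)=D_i(j)-D_k(j)$. Let $j_e$ be the least element of $A_e$. The differences

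$$v_e(j)-v_e(j_e)\quad;\quad e\text{ a link},\ j\in A_e \tag{11}$$

have zero row sums, so their span has dimension at most $\kappa$. Choose a basis from among them by a rule depending only on the sets $A_e$. Let $\alpha_e$ be the number of basis elements taken from link $e$.

Put $q=\lceil\ln(\sigma+3)\rceil$. For each link $e$, list $j_e$ and the $\alpha_e$ destinations of its basis elements. Repeat $j_e$ until there are $q(1+\lfloor\alpha_e/q\rfloor)$ entries. Then append one final entry, equal to 2 if $e\in H$ and to $j_e$ otherwise. Every entry belongs to $A_e$. Let $w_e$ be the length of this list, and let $z$ be the sum of $v_e(j)$ over all entries of all lists.

Suppose that $d'$ produces the same $(w,z)$, and mark its quantities with primes. Then

$$D'\cdot z=\sum_e w_eM'_e.$$

Each entry $j$ in the list of $e$ for $d$ satisfies $D'\cdot v_e(j)\le M'_e$, so equality holds for every entry. It follows that $j_e\in A'_e$ and that $D'$ is orthogonal to the basis, hence to all of (11). Thus $A_e\subseteq A'_e$, and by symmetry $A_e=A'_e$.

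The lists for $d$ and $d'$ now agree except for the final entries of flat links. These entries are 1 or 2. Comparing the second columns of the two sums gives

$$\sum_{e\in H}v_e(2)=\sum_{e\in H'}v_e(2).$$

Taking the inner product with $D$ gives $\sum_{e\in H}M_e=\sum_{e\in H'}M_e$. Since $M_e>0$ on $H$ and $M_e\le0$ on $H'\setminus H$, we have $H\subseteq H'$. By symmetry $H=H'$.

It is therefore enough to count the pairs $(w,z)$. The logarithm of the number of vectors $w$ is at most $\Phi(\kappa/q,L)=O(\kappa)$. The row sums of $z$ are determined by $w$, so only $\kappa$ components of $z$ need be given. Their absolute values sum to at most $2\sum w_e\le2(q+1)L+2\kappa$. Allowing for signs, they contribute at most

$$\kappa\ln2+\Phi\big(\kappa,\,2(q+1)L+2\kappa\big)\le\kappa\ln(1+\sigma)+O(\kappa\ln q)$$

to the logarithm. ∎

## Networks with Many Incompatible Routings

Call two length vectors *incompatible* if no route set contains both of their route sets. By Lemma 2, a pairwise incompatible family has at most $N$ members. A pair of opposite links will be called a *line*.

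We first generalize the opening example. For a tree $T$ and a nonempty set $X$ of its nodes, let $\omega(T,X)$ count the orientations of $T$ in which every node outside $X$ has an incoming edge. Put $\omega(T,\emptyset)=1$.

**Lemma 5:** Suppose that the network contains a forest of lines with node set $W\subseteq J$. For $u\notin W$ and a tree $T$ of the forest, let $X(u,T)$ be the set of nodes of $T$ to which $u$ has a link. Then

$$N\ge\prod_{u\notin W}\ \prod_T\omega(T,X(u,T)). \tag{12}$$

**Proof:** For each $u,T$ with $X(u,T)$ nonempty, choose one of the orientations counted by $\omega$. Define $\phi_u$ on $T$ to have minimum 1 and to increase by 1 along each oriented edge. Then $\phi_u\le n$. Give length 1 to the forest links, length $\phi_u(x)$ to each link $(u,x)$ with $u\notin W$ and $x\in W$, and length $n+1$ to all other links.

A path from $u$ to $v\in T$ of length at most $n$ enters $T$ on its first link and stays there. Its length is thus at least $\phi_u(v)$. Tracing incoming edges backward from $v$ must end in $X(u,T)$, and this produces a path of length exactly $\phi_u(v)$.

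Consequently, for each oriented edge from $v$ to $v'$, some shortest path from $u$ to the destination $v'$ ends with $(v,v')$. This path is also shortest for any $d^*$ whose route set contains the present one. For such $d^*$ we have $D^*_u(v)<D^*_u(v')$. Two different choices of orientations impose opposite inequalities for some $u,v,v'$, and so are incompatible. ∎

We need two estimates of $\omega$. First,

$$\omega(T,X)\ge2^{|X|-1}. \tag{13}$$

To see this, orient $T$ away from a root in $X$. Then reverse the edges entering any subset of the other nodes of $X$.

Second, if $T$ is a path and consecutive nodes of $X$ are $g_1,\dots,g_b$ edges apart, then

$$\omega(T,X)\ge\prod_{s=1}^b(g_s+1). \tag{14}$$

Here we orient any initial part of each gap to the right and the remainder to the left. Edges beyond the outermost nodes of $X$ point outward.

These estimates apply to arbitrary *two-way* networks, that is, networks made entirely of lines.

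**Theorem 4:** Let every node of a connected two-way network be a destination, and let $L\ge3n$. Then

$$\frac L{72}\le\frac{(L-2n)^2}{8L}\le\log_2N=O\big(L\ln(2n^2/L)\big). \tag{15}$$

If the network consists of complete networks of a common size at least 4, sharing exactly one node, then $\ln N=\Theta(L)$. If each possible line is present independently with probability $p\ge3(\ln n)/n$, then $\ln N=\Theta(L\ln(2n^2/L))$ with probability tending to one as $n\to\infty$.

**Proof:** The upper bound follows from Theorem 2. For the lower bound, let $E=L/2$ be the number of lines. For a node set $W$, let $\gamma(W)$ be the number of lines within $W$, minus $|W|$, plus the number of components of the graph induced on $W$. Take a spanning tree of each component. For $u\notin W$, the increment $\gamma(W\cup\{u\})-\gamma(W)$ is the sum of $|X(u,T)|-1$ over the trees adjacent to $u$. Hence (12) and (13) give

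$$\log_2N\ge\sum_{u\notin W}[\gamma(W\cup\{u\})-\gamma(W)]. \tag{16}$$

Put each node in $W$ independently with probability $\theta$, and let $G(\theta)$ be the mean of $\gamma(W)$. Its derivative is the sum over all $u$ of the mean of $\gamma(W\cup\{u\})-\gamma(W\setminus\{u\})$. The right side of (16) therefore has mean $(1-\theta)G'(\theta)$.

We have $G(0)=0$ and $G(\theta)\ge\theta^2E-\theta n$. Let $\theta_0=(E+n)/(2E)$. By the mean value theorem, some $\theta<\theta_0$ has $G'(\theta)\ge\theta_0E-n=(E-n)/2$. Also $1-\theta\ge(E-n)/(2E)$. Thus $\log_2N\ge(E-n)^2/(4E)$, which proves (15).

For complete networks sharing a node, every path between different parts passes through that node. The route sets of the parts therefore determine the whole route set. By Theorem 2, a part with $L'$ links has $2^{O(L')}$ route sets. Hence $\ln N=O(L)$.

For the random network we use the following consequence of [8]. For fixed $\varepsilon>0$, a random graph on $\nu$ nodes with edge probability at least $(1+\varepsilon)(\ln\nu)/\nu$ has a Hamilton cycle with probability tending to one. In particular, with probability tending to one our network is connected and has $L=(1+o(1))n^2p$. If $p>1/2$, the bounds in (15) have the same order and we are done.

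Let $p\le1/2$, and fix a set $W$ of $\lfloor n/2\rfloor$ nodes. Expose the lines within $W$. With probability tending to one they contain a Hamilton path $T$. Take $\Omega(np)$ disjoint blocks of $3g$ consecutive nodes of $T$, where $g=\lfloor1/p\rfloor$.

Call a pair consisting of a node $u\notin W$ and a block *good* if $u$ has neighbors in the first and last thirds of the block, but none in the middle third. Since $1/4\le(1-p)^g\le\exp(-1/2)$, each pair is good with probability bounded away from zero. These events are independent, so with probability tending to one there are $\Omega(n^2p)$ good pairs. Each supplies a separate factor of at least $g+2\ge1/p$ in (14). Lemma 5 now gives $\ln N=\Omega(n^2p\ln(1/p))$, as required. ∎

Lemma 5 needs many destinations. The next construction needs few. A *spider* consists of a center $o$ and $b$ paths of lines, $o,z_{\beta1},\dots,z_{\beta m}$ for $1\le\beta\le b$, which are disjoint except at $o$.

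**Lemma 6:** Suppose that the network contains a spider whose center is a destination, and $a$ further nodes, each joined by lines to all the $z_{\beta l}$. Suppose also that either $b=1$ or all the tips $z_{\beta m}$ are destinations. Then $N\ge m^{ab}$.

**Proof:** For each further node $u$ and each $\beta$, choose $x_{u\beta}\in\{1,\dots,m\}$. We construct pairwise incompatible lengths for these choices. Links not mentioned get length $4m$.

Suppose first that the tips are destinations. Give the spider links length 1. For $x=x_{u\beta}$, give $(u,z_{\beta x})$ length $m+1-x$. Every such link begins a shortest path from $u$ to $o$, of length $m+1$. It also begins a shortest path to its own tip, of length $2m+1-2x$, since entering another leg costs $2m+1$.

Let the route set of $d^*$ contain the resulting route set. Fix $\beta$, and put $\delta(v)=D^*_v(o)-D^*_v(z_{\beta m})$. Along leg $\beta$, the inward links are tight for $o$ and the outward links are tight for the tip. So $\delta(z_{\beta l})$ increases strictly with $l$. The chosen link $(u,z_{\beta x})$ is tight for both destinations, so $\delta(u)=\delta(z_{\beta x})$. Thus $d^*$ determines every $x_{u\beta}$, and different choices are incompatible.

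Now let $b=1$ and drop the index $\beta$. Assign heights $0$ to $o$, $2l$ to $z_l$, and $2x_u+1$ to $u$. Give each link of the configuration the absolute difference of the heights of its ends as its length. The distances to $o$ are then the heights, and every descending link is tight for $o$. If $x_u<x'_u=l$, the first choice makes $(z_l,u)$ tight for $o$, and the second makes $(u,z_l)$ tight for $o$. Positive lengths cannot do both. ∎

**Proof of Theorem 1:** Since $\mu\le L\le2\mu$, (7) gives

$$\ln\binom{L+Kn}{L}=\begin{cases}\Theta(\mu\ln(1+t)),&t\ge1,\\ \Theta(Kn\ln(1+1/t)),&t\le1.\end{cases} \tag{17}$$

For $t\ge1$, the upper bounds follow from Theorem 2. Here $h\le t$ always, and $h=\sqrt t$ when $K=n$. For $t\le1$, they follow from Theorem 3, because $\sigma\le4/t$.

For the lower bounds, it suffices to give a configuration with at most $n$ nodes, $\mu$ links and $K$ destinations. We can then add the missing nodes, a directed cycle through all nodes, and arbitrary further links and destinations. Lemmas 5 and 6 still apply. The configuration of Lemma 6 has $a+bm+1$ nodes and $2(a+1)bm$ links, and it needs at most $K$ destinations when $b\le K^*$.

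*Any $t$.* In Lemma 6 take

$$m=2,\qquad a=\lfloor n/8\rfloor,\qquad b=\min(K^*,\lceil\mu/(8n)\rceil).$$

There are at most $3n/8+3\le n$ nodes. Since $\mu\ge n\ge16$, there are at most $(3n/4)\cdot9\mu/(8n)\le\mu$ links. Hence

$$\log_2N_{\max}\ge ab\ge\min(Kn,\mu)/128. \tag{18}$$

*Sufficiently small $t$.* Let $q=\lceil\ln(1/t)\rceil$. In Lemma 6 take

$$b=K^*,\qquad m=\lfloor1/(qt)\rfloor,\qquad a=n-bm-1.$$

Then $1\le bm\le\mu/(qn)\le n/q$. Thus $a\ge(1-2/q)n$, and there are at most $2\mu/q\le\mu$ links. We obtain

$$\ln N_{\max}\ge(1-2/q)\,K^*n\ln\lfloor1/(qt)\rfloor,$$

which completes (5).

*Sufficiently large $t$.* Let $q=\lceil\ln t\rceil$, and put

$$b=\Big\lceil\frac{q\mu}{n}\Big\rceil,\qquad m=\Big\lfloor\frac K{qb}\Big\rfloor,\qquad a=\Big\lfloor\frac{(1-2/q)\mu}{b+1}\Big\rfloor.$$

Take a path of lines on destinations numbered $0,\dots,bm$. Add $a$ further nodes, each with links to the path nodes $0,m,2m,\dots,bm$.

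We have $q\le b\le2q\mu/n$, so $m+1\ge t/(2q^2)$ and in particular $m\ge1$. Also $bm\le K/q\le n/q\le\mu/q$ and $a\le n/q$. The configuration therefore has at most $n$ nodes, at most $K$ destinations, and $2bm+a(b+1)\le\mu$ links. Furthermore,

$$ab\ge(1-2/q)(1-1/q)\mu-b\ge(1-4/q)\mu.$$

By (12) and (14),

$$\ln N_{\max}\ge ab\ln(m+1)\ge(1-4/q)\,\mu\ln\frac t{2q^2},$$

which completes (6).

In view of (17), the last two constructions give the lower bound in (4) when $t$ lies outside a fixed interval $[1/t_0,t_0]$. Inside that interval it follows from (18). ∎

The leading constant in (6) is not determined here. For $K=n$ it lies between $1$ and $3/2$.
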